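# Optimal positive reduced models for the parametric chemical master equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced models can replace the finite state projection (FSP) in Bayesian inference for stochastic gene expression. Their size is usually found by experiment and their error is controlled in norm, whereas a log-likelihood needs relative accuracy. We determine how large such models must be in the worst case. Consider a nonexplosive reaction network whose log-propensities are uniformly analytic in $d$ parameters on a fixed box. Suppose its parameter-dependent reactions fire at most $\Lambda\ge\log(1/\varepsilon)$ times, except with probability $\delta$. For each observation time we construct $O((\Lambda\log(1/\varepsilon))^{d/2})$ nonnegative vectors whose combinations reproduce every probability, at every parameter, with relative error $\varepsilon$, after mass at most $\delta+e^{-\Lambda}$ is discarded. The weights do not depend on the network, and the bound involves neither the number of species nor the number of states. It is optimal up to a constant, even among signed approximations in total variation. It yields posterior error bounds, and the basis can be estimated by simulation without an FSP solve. For bounded rates that are linear in the parameters, on a time window away from zero, a renormalized linear system attains the same size. In that setting, at fixed small error, the optimal size of a reduced model that is itself a Markov chain has order $\Lambda^{(d+1)/2}$.

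## Introduction

Single-cell measurements can identify mechanisms of gene regulation when their full distributions are fitted by the chemical master equation (CME).[1] The finite state projection (FSP) makes such fits possible,[2] but its size grows exponentially with the number of species, and a Bayesian analysis solves it at many parameters.

Parametric model reduction replaces these solves with a small surrogate. Waldherr and Haasdonk built reduced bases from solutions at training parameters.[3] Vo, Fox, Baetica and Munsky[4] learned Krylov bases within a delayed acceptance sampler,[5] and found that the trained model could replace the FSP in their examples. Their study leaves open whether a small replacement always exists. It also identifies three obstacles: reduced probabilities can be negative, the construction needs a separable dependence on the parameters, and training needs an FSP that fits in memory.

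Existing theory addresses parts of this question. Residual estimates certify a given reduction,[6] and greedy methods converge quickly provided a good subspace exists.[7] Holomorphic dependence on parameters gives approximation in norm.[8] For bounded rates that are linear in $d$ parameters, uniformization gives a polynomial representation,[9] with order $\Lambda^d$ terms when about $\Lambda$ events occur. The closest information-theoretic result is that of Hayashi and Tan, who compress $n$ independent observations from a regular family to about $n^{d/2}$ values, with error measured in total variation or relative entropy.[10] These error measures do not control the logarithm of a small probability.

In this paper, we show that for uniformly analytic log-propensities on a fixed box, the worst-case size is of order $(\Lambda\log(1/\varepsilon))^{d/2}$. Up to a constant and a small discarded mass, positivity, entrywise relative accuracy and nonlinear parameter dependence cost nothing. Training solutions cannot replace our basis: with one parameter, they need nearly the square of the optimal size. For bounded linear rates, we also show that requiring the reduced model to be a Markov chain costs a factor of order $\sqrt\Lambda$ at fixed small error.

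The construction combines Cauchy's method of majorants with the exponential sums of Beylkin and Monzón.[11] Related positive expansions appear in density estimation[12] and kernel approximation.[13] The Markov results use the finite-memory estimator analyzed by Leighton and Rivest,[14] and a version in probability of the Aldous–Shepp variance inequality,[15] which we prove by loop erasure.[16]

The *Background* section states our assumptions, and *Materials and Methods* constructs the basis. The theorems are in *Results*, followed by a discussion of their limits. Proofs are given in the Appendix.

## Background

### The parametric chemical master equation

Let $X(t)$ be the state of a network with $N$ species and finitely many reactions, with stoichiometric vectors $\nu_j$ and propensities $\alpha_j(x;\theta)$. The parameter $\theta$ ranges over a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. The distribution of $X(t)$ solves

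$$\frac{d}{dt}p(t;\theta)=A(\theta)p(t;\theta),\qquad p(0)=p_0,\qquad 0\le t\le T. \tag{1}$$

We assume that $p_0$ does not depend on $\theta$ and that the process does not explode. The state space may be infinite, or it may be an FSP with an absorbing sink.

A reaction is *uncertain* if its propensity depends on $\theta$. For a trajectory on $[0,T]$, let $J$ be the number of uncertain firings, and let

$$S(\theta)=\int_0^T\sum_{j\text{ uncertain}}\alpha_j(X(t);\theta)\,dt .$$

By the standard likelihood formula for jump processes, the law of the trajectory at $\theta$ has density $e^{\ell_X(\theta)}$ with respect to its law at $\theta^*$, where

$$\ell_X(\theta)=\sum_{\text{uncertain firings }(t,j)}\log\frac{\alpha_j(X(t-);\theta)}{\alpha_j(X(t-);\theta^*)}-S(\theta)+S(\theta^*). \tag{2}$$

This holds whenever the same propensities vanish at both parameters.

### Regular propensities

A positive function $f$ on a box is *$\rho$-regular* if, for every point $u$ of the box, $\log(f(z)/f(u))$ extends holomorphically to the polydisc $\|z-u\|_\infty<\rho$ and has modulus at most 1 there. The zero function also counts as $\rho$-regular.

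Mass-action propensities are 1-regular in the logarithms of the rate constants. Reciprocals preserve regularity. So do sums, because the exponential maps the unit disc injectively onto a convex set. Under products the values of $1/\rho$ add, by the Schwarz lemma. Hence a Hill propensity $k_0+k_1/(1+ax^\kappa)$ is $\frac12$-regular in $(\log k_0,\log k_1,\log a)$, uniformly in $x$. If $\kappa$ is also unknown and $x\le x_{\max}$, one can take $\rho=1/(2+\log x_{\max})$.

### Snapshot likelihoods and relative accuracy

The data consist of discrete observations of $n_c$ independent cells. Each observation is obtained from the state at a given time by a rule that may be noisy but does not depend on $\theta$. If $p_i(\theta)$ is the probability of the $i$th observation, the posterior $f$ is proportional to the prior times $\prod_i p_i(\theta)$.

We call $\hat p$ an *$(\varepsilon,\eta)$-approximation* of a probability vector $p$ if, entrywise,

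$$(1-\varepsilon)(p-e)\le\hat p\le(1+\varepsilon)p\quad\text{for some vector }0\le e\le p\text{ with }\|e\|_1\le\eta. \tag{3}$$

This implies $\hat p\ge0$ and $\|\hat p-p\|_1\le\varepsilon+\eta$. Every probability above $\eta/\varepsilon$ has relative error at most $2\varepsilon$. Property (3) passes from states to observations.

Throughout, $0<\varepsilon\le1/4$, $L=\log(1/\varepsilon)$ and $\Lambda\ge L$. The positive constants $C_d,c_d$ depend only on $d$ and may change between occurrences.

## Materials and Methods

### Positive expansions

The first step represents $K+1$ monomials by about $\sqrt K$ functions, with positive coefficients. It is the quadrature of Beylkin and Monzón,[11] applied at a large exponent.

**Lemma 1.** *Let $K\ge1$ be an integer, $L_0\ge1$, and $0<y_-<y_+$ with $\omega=\log(y_+/y_-)\le2$. There are an integer $b$, a set $\mathcal N\subset(0,\infty)$ of at most $C(L_0+\sqrt{\omega KL_0})$ points, and numbers $\gamma_s(k)>0$ such that*

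$$\Big|y^b\sum_{s\in\mathcal N}\gamma_s(k)e^{-sy}-y^k\Big|\le5e^{-L_0}y^k$$

*for $k=0,\dots,K$ and $y\in[y_-,y_+]$. The constant $C$ is absolute.*

The second step reduces nonlinear parameter dependence to monomials. Adding one fixed power series to a bounded holomorphic function makes all its Taylor coefficients nonnegative, and exponentiation preserves this property.

**Lemma 2.** *Let $Q\subset\mathbb R^d$ be a closed box with sides $\rho\omega_i$, where $0<\omega_i\le1/16$, and let $H\ge L$. There are at most*

$$C_d\prod_{i=1}^d\big(L+\sqrt{\omega_iHL}\big)$$

*positive continuous functions $w_m$ on $Q$ with the following property. Let $\ell$ be holomorphic on the polydisc of radius $\rho$ about some point of $Q$, real at real points, and bounded in modulus by $H$. Then there are coefficients $c_m(\ell)\ge0$ such that*

$$(1-\varepsilon)e^{\ell}\le\sum_m c_m(\ell)w_m\le(1+\varepsilon)e^{\ell}\quad\text{on }Q.$$

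*Each $c_m$ is an explicit continuous function of finitely many Taylor coefficients of $\ell$.*

### Construction of the reduced basis

We apply Lemma 2 to each trajectory's likelihood (2). The functions $w_m$ are the same for all trajectories, so relative accuracy survives the sum over trajectories. Write the side lengths of $\Theta$ as $\rho\Delta_1,\dots,\rho\Delta_d$.

**Algorithm 1** (positive reduced basis)

1. Divide side $i$ of $\Theta$ into $\lceil16\Delta_i\rceil$ equal parts. In each resulting box $Q$, fix a reference point $\theta^*$.
2. Take the functions $w_m$ of Lemma 2 on $Q$, with $H=20\Lambda$. Scale each to have maximum 1, attained at a point $\theta_m$. Extend it by zero, assigning each shared boundary point to one box.
3. For a trajectory $X$, set $Z_m=c_m(\ell_X)e^{-\ell_X(\theta_m)}$ if $J\le\Lambda$ and $S(\theta^*)\le4e\Lambda$. Otherwise set $Z_m=0$.
4. Return

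$$\phi_m(t,x)=\mathbb E_{\theta_m}\big[Z_m\mathbf 1\{X(t)=x\}\big],\qquad \hat p(t;\theta)=\sum_{m=1}^r w_m(\theta)\phi_m(t). \tag{4}$$

The weights $w_m$ and training points $\theta_m$ depend only on $\Theta,\rho,\Lambda$ and $\varepsilon$.

## Results

### A basis whose size does not depend on the state space

**Theorem 3.** *Suppose that every $\alpha_j(x;\cdot)$ is $\rho$-regular on $\Theta$, and that $\mathbb P_\theta(J>\Lambda)\le\delta$ for all $\theta\in\Theta$. Then (4) is an $(\varepsilon,\delta+e^{-\Lambda})$-approximation of $p(t;\theta)$ for all $t\in[0,T]$ and $\theta\in\Theta$, and*

$$r\le C_d\prod_{i=1}^d\Big(L+\sqrt{\Lambda L\,\Delta_i(1+\Delta_i)}\Big). \tag{5}$$

*In particular, $r=O((\Lambda L)^{d/2})$ for fixed $\Theta$ and $\rho$.*

Reactions with known propensities can be arbitrarily numerous and fast. If the total uncertain propensity is at most $\Lambda/(8T)$, a Poisson tail bound gives $\delta=e^{-\Lambda}$. Relative accuracy then holds down to probabilities of size $2e^{-\Lambda}/\varepsilon$. The bound also improves as the parameter region shrinks, reaching $C_dL^d$ when all $\Delta_i\le1/\Lambda$.

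### Optimality

Consider $d$ independent birth processes started at zero, with rates $\mu\theta_i$, where $\mu=\Lambda/(16d)$, $\Theta=[1,2]^d$ and $T=1$. This network satisfies the hypotheses of Theorem 3 with $\rho=1/2$ and $\delta=e^{-\Lambda}$.

**Theorem 4.** *For this network the following hold.*

*(i) Every linear subspace that comes within $\ell^1$ distance $\varepsilon$ of each $p(1;\theta)$, $\theta\in\Theta$, has dimension at least $c_d(\Lambda L)^{d/2}$.*

*(ii) Let $d=1$. Suppose the span of the solutions at $n\ge1$ positive training parameters contains a $(1/8,2e^{-\Lambda})$-approximation of each $p(1;\theta)$, $\theta\in\Theta$. Then $n\log^2(8n)\ge c\Lambda$, with $c>0$ absolute.*

Part (i) matches Theorem 3 in both $\Lambda$ and $\varepsilon$, although it allows signed vectors and asks only for accuracy in norm. In the setting of part (ii), Algorithm 1 uses $O(\sqrt\Lambda)$ vectors.

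### Posterior accuracy and training without the FSP

Let $\hat p_i$ and $\hat f$ be the observation probabilities and posterior computed from (4). If the reduced likelihood integrates to zero, define $\hat f$ arbitrarily.

**Corollary 5.** *Assume the hypotheses of Theorem 3, and put $\eta=\delta+e^{-\Lambda}$.*

*(i) For every prior and every data set of positive marginal probability,*

$$\|f-\hat f\|_{TV}\le2n_c\varepsilon+\mathbb E_f\min\Big\{1,\ \eta\sum_i\frac1{p_i(\theta)}\Big\}.$$

*If $\theta$ is drawn from the prior and the data from the model, then $\mathbb E\|f-\hat f\|_{TV}\le n_c(2\varepsilon+\eta)$.*

*(ii) Fix the data, and replace the expectation in (4) by an average of $n_s$ independent trajectories simulated at each $\theta_m$. With probability at least $1-\beta$, the resulting values $\tilde p_i$ satisfy, simultaneously for all $i$ and all $\theta\in\Theta$,*

$$|\tilde p_i(\theta)-\hat p_i(\theta)|\le\varepsilon\hat p_i(\theta)+\frac{2r\log(2rn_c/\beta)}{\varepsilon n_s}.$$

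When $\eta$ is negligible, part (i) permits $\varepsilon$ of order $1/n_c$, so the required dimension grows only as $(\log n_c)^{d/2}$. In part (ii), the trained model stores at most $rn_c$ basis entries, and the state space is never enumerated.

### Reduced dynamics and the cost of conserving probability

We next ask for one reduced differential equation that covers a window of times. Let

$$A(\theta)=\sum_{i=1}^d\theta_iA_i,\qquad\theta\in[1,2]^d,\quad t\in[1,2], \tag{6}$$

where each $A_i$ is a generator on a countable set, with exit rates at most $\Lambda$. We consider reduced systems

$$\frac{dq}{dt}=\sum_{i=1}^d\theta_iB_iq,\qquad q(0)=q_0\in\mathbb R^r, \tag{7}$$

where $q_0$ is a probability vector. The output is formed with a fixed matrix $\Phi$ whose columns are probability vectors. We call the model *Markov* if the $B_i$ are generators, so that the output $\Phi q$ conserves probability. This class includes aggregation of states with fixed disaggregation weights.

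**Theorem 6.** *For every family (6), the following approximations hold uniformly in $\theta$ and $t$.*

*(i) There is a system (7), with nonpositive diagonal matrices $B_i$ and $r\le C_d(\Lambda L)^{d/2}$, such that $\Phi q/\|q\|_1$ is an $(\varepsilon,e^{-\Lambda})$-approximation of $p$.*

*(ii) There is a Markov model with $r\le C_d\Lambda(\Lambda L)^{(d-1)/2}$ and $\|\Phi q-p\|_1\le\varepsilon$.*

*In both cases only $\Phi$ depends on the network. Conversely:*

*(iii) For $d$ independent birth processes with rates $\Lambda\theta_i$, started at zero, every Markov model with uniform $\ell^1$ error at most $10^{-4}$ has $r\ge c_d\Lambda^{(d+1)/2}$. This holds even if its generator and initial distribution depend arbitrarily on $\theta$.*

The size in (i) is optimal by Theorem 4(i). Thus a system that loses mass and is renormalized has exponent $d/2$, while a Markov model has exponent $(d+1)/2$. The reason is that a Markov chain needs order $\Lambda$ states to keep time to precision $\Lambda^{-1/2}$. It cannot share these states between parameters that its output must distinguish.

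### Networks with many parameters and few species

Lemma 2 can also be applied with the final state in place of the parameter. At high copy numbers this removes $d$ from the bound. Let $D\subset(0,\infty)^N$ be a compact box with nonempty interior. Let $\Omega\ge1$, and let $\rho$ be at most half the smallest coordinate occurring in $D$.

**Theorem 7.** *Let $\Lambda\ge\max(\Omega,L)$. There are at most $C(D,\rho)(\Lambda L)^{N/2}$ nonnegative vectors, depending only on $D,\rho,\Omega,\Lambda,\varepsilon$, whose nonnegative combinations contain an $(\varepsilon,\delta+e^{-\Lambda})$-approximation of $p(t)$ for every network and time satisfying these conditions:*

*(a) For $x/\Omega$ at sup-distance less than $\rho$ from $D$, we have $\alpha_j(x)=f_j(x/\Omega)$, where $f_j$ is the holomorphic extension of a $\rho$-regular function on $D$.*

*(b) The initial copy numbers are independent Poisson variables with mean vector in $\Omega D$.*

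*(c) With probability at least $1-\delta$, the process stays in $\Omega D$ and fires at most $\Lambda$ reactions up to time $t$.*

For large $\Omega$, the FSP on $\Omega D$ has $n\asymp\Omega^N$ states. In the classical scaling $\Lambda=O(\Omega)$, one basis of size $O(\sqrt n\,L^{N/2})$ therefore serves all these networks, however many parameters are unknown.

## Discussion and concluding remarks

For regular propensities, the worst-case size of a parametric reduced model is governed by the number of uncertain events and the number of parameters. The construction addresses the three obstacles noted by Vo et al.[4] Its probabilities are nonnegative, it allows nonlinear parameters, and it can be trained without storing the FSP.

These results concern optimal size, and we make no claim about running time on small networks. The constants are large, and the bound can exceed the FSP dimension when priors are wide or uncertain reactions are fast. Simulation resolves only probabilities above the additive term in Corollary 5(ii). Our models are not constructed by Galerkin projection, so the theorems do not establish convergence rates for the Krylov scheme of ref 4.

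Two questions remain open here. We have not determined the sharp dependence of Markov models on $\varepsilon$, or the analogue of Theorem 4(ii) for several parameters.

## Appendix: Mathematical proofs

### Positive expansions

*Proof of Lemma 1.* Put $a_0=\lceil6L_0+2K/\omega\rceil$, $b=a_0+K$ and $h=(a_0L_0)^{-1/2}$. Since $a_0\ge K$, the number $a=b-k$ lies in $[a_0,2a_0]$. The function

$$F(u)=y^a\exp(au-ye^u)/\Gamma(a)$$

is the density of $\log(G/y)$, where $G$ is a gamma variable of shape $a$. Its Fourier transform has modulus

$$\frac{|\Gamma(a+i\tau)|}{\Gamma(a)}=\prod_{n\ge0}\Big(1+\frac{\tau^2}{(a+n)^2}\Big)^{-1/2}\le\Big(1+\frac{\tau^2}{9a_0^2}\Big)^{-a_0/2}.$$

At $\tau=2\pi l/h$ this is at most $(1+4l^2L_0/a_0)^{-a_0/2}\le(1+l^2)^{-2L_0}$, by Bernoulli's inequality. Since $F$ is a Schwartz function, Poisson summation gives

$$\Big|h\sum_{m\in\mathbb Z}F(mh)-1\Big|\le2\sum_{l\ge1}(1+l^2)^{-2L_0}\le3\cdot4^{-L_0}.$$

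Let $v=\sqrt{6L_0/a_0}\le1$. The Chernoff bound gives

$$\mathbb P(|\log(G/a)|>v)\le2e^{-av^2/3}\le2e^{-2L_0}.$$

The density $F$ is unimodal, with mode $\log(a/y)$. Hence the nodes farther than $v+h$ from the mode contribute at most $2e^{-2L_0}$ to the quadrature sum.

As $k$ and $y$ vary, the mode stays in an interval of length at most $\omega+K/a_0\le3\omega/2$. Keep the nodes within $v+h$ of this interval. Their number is at most

$$(3\omega/2+2v)/h+3\le C\big(L_0+\sqrt{\omega KL_0}\big).$$

Let $\mathcal N$ consist of the corresponding points $s=e^{mh}$, and put $\gamma_s(k)=hs^a/\Gamma(a)$. Then $hF(\log s)=y^{b-k}\gamma_s(k)e^{-sy}$, and the two errors sum to at most $5e^{-L_0}$. □

*Proof of Lemma 2.* Let $\theta^-$ be the lower corner of $Q$, and set $y_i=1/8+2(\theta_i-\theta_i^-)/\rho$. On $Q$ we have $1/8\le y_i\le1/8+2\omega_i\le1/4$. The closed unit polydisc in $y$ corresponds to points within $10\rho/16$ of every point of $Q$. By Cauchy's estimate, the Taylor coefficients of $\ell$ at $y=0$ have modulus at most $H$. They are also real.

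Every Taylor coefficient of $g(y)=\prod_i(1-y_i)^{-1}$ equals 1. Therefore $\ell+Hg$ has nonnegative coefficients, and so does

$$F(y)=e^{\ell+Hg}=\sum_{k\in\mathbb N^d}F_ky^k.$$

On $Q$ we have $F(y)\ge1$ and $F(2y)\le e^{(1+2^d)H}$. Take $K=\lceil2^{d+3}H\rceil$. The terms with $\max_i k_i>K$ sum to at most $2^{-K}F(2y)\le\varepsilon F(y)/2$.

Apply Lemma 1 in coordinate $i$, with $L_0=L+\log(20d)$ and $\omega=\log(1+16\omega_i)\le16\omega_i$. The product of these approximations represents each remaining monomial with relative error at most $\varepsilon/2$. For $s\in\prod_i\mathcal N_i$, define

$$w_s=e^{-Hg(y)}\prod_i y_i^{b_i}e^{-s_iy_i},\qquad c_s(\ell)=\sum_{k\in\{0,\dots,K\}^d}F_k\prod_i\gamma_{s_i}(k_i).$$

All terms are nonnegative, so $\sum_s c_sw_s$ lies between $(1-\varepsilon/2)^2e^\ell$ and $(1+\varepsilon/2)e^\ell$. The number of terms follows from Lemma 1. □

### Accuracy and size of the reduced basis

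*Proof of Theorem 3.* Under $\mathbb P_\theta$, the variable $2^{-J}e^{S(\theta)/2}$ is the terminal value of a nonnegative local martingale started at 1. Its mean is at most 1, so

$$\mathbb P_\theta\big(J\le\Lambda,\ S(\theta)>4\Lambda\big)\le2^\Lambda e^{-2\Lambda}\le e^{-\Lambda}. \tag{8}$$

Fix a box $Q$, and let $G=\{J\le\Lambda,\ S(\theta^*)\le4e\Lambda\}$. For $\theta\in Q$, regularity gives $S(\theta^*)\le eS(\theta)$. Thus $\mathbb P_\theta(G^c)\le\delta+e^{-\Lambda}$.

On $G$, the function (2) is holomorphic on the polydisc of radius $\rho$ about $\theta^*$. It is real at real points by the identity theorem, and

$$|\ell_X|\le\Lambda+(e-1)4e\Lambda\le20\Lambda.$$

Lemma 2 therefore applies. Evaluating it at $\theta_m$ shows that $0\le Z_m\le1+\varepsilon$. A change of measure gives $\phi_m(t,x)=\mathbb E_{\theta^*}[c_m(\ell_X);\,G,\ X(t)=x]$. Integrating Lemma 2 over this event, we obtain

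$$(1-\varepsilon)\,\mathbb P_\theta(G,X(t)=x)\le\hat p(t,x;\theta)\le(1+\varepsilon)\,\mathbb P_\theta(G,X(t)=x).$$

This is (3), with discarded entries $\mathbb P_\theta(G^c,X(t)=x)$.

With $n_i=\lceil16\Delta_i\rceil$, the total number of weights is at most $C_d\prod_i(n_iL+\sqrt{n_i\Delta_i\Lambda L})$. Since $n_i\le1+16\Delta_i$ and $L\le\sqrt{\Lambda L}$, this proves (5). □

*Proof of Corollary 5.* Let $e_i(\theta)\le\eta$ be the discarded part of $p_i(\theta)$. Wherever the likelihood is positive, (3) shows that

$$R=\prod_i\frac{\hat p_i}{(1+\varepsilon)p_i}\quad\text{satisfies}\quad0\le R\le1,\qquad1-R\le2n_c\varepsilon+\sum_i\frac{e_i}{p_i}.$$

Elsewhere both likelihoods vanish. Since $\hat f\ge Rf$, we have $\|f-\hat f\|_{TV}\le\mathbb E_f(1-R)$, which gives the first bound. For data drawn at a fixed $\theta$, the mean of $e_i/p_i$ is the total discarded mass and is at most $\eta$. Averaging over the joint law of parameter and data gives the second bound.

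For (ii), each pair $(m,i)$ requires the mean $\phi$ of a variable in $[0,2]$, whose variance is at most $2\phi$. Put $u=\log(2rn_c/\beta)$. By Bernstein's inequality, except with probability $2e^{-u}$, the sampling error is at most

$$\sqrt{4\phi u/n_s}+\frac{4u}{3n_s}\le\varepsilon\phi+\frac{2u}{\varepsilon n_s}.$$

Take a union bound over $(m,i)$, and sum with the weights $w_m(\theta)\in[0,1]$. □

*Proof of Theorem 7.* Describe a trajectory by its final state $x$ and its list $\sigma=((t_l,j_l))_{l\le J}$ of firing times and reactions. Its successive states are $x^{(l)}=x-\sum_{l'>l}\nu_{j_{l'}}$. Then $p(t,x)=\int W_\sigma(x)\,d\sigma$, where

$$W_\sigma(x)=p_0(x^{(0)})\,e^{-S_\sigma(x)}\prod_l\alpha_{j_l}(x^{(l-1)}),$$

and $S_\sigma(x)$ is the integrated total propensity.

Partition $D$ into boxes $Q$ with sides at most $\rho/16$. Call $\sigma$ admissible for $Q$ if there is a lattice point $x^*\in\Omega Q$ such that $W_\sigma(x^*)>0$, the trajectory stays in $\Omega D$, $J\le\Lambda$, and $S_\sigma(x^*)\le4\Lambda$. Use the first such point in a fixed ordering.

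For admissible $\sigma$, write $p_0$ using gamma functions. Then $\ell(u)=\log(W_\sigma(\Omega u)/W_\sigma(x^*))$ is holomorphic for $\|u-x^*/\Omega\|_\infty<\rho$. The product contributes at most $\Lambda$ to its modulus, and the exponential contributes at most $4(e-1)\Lambda$.

If $m_i$ is the $i$th initial mean, the corresponding logarithmic derivative of $p_0$ at $z$ is $\log m_i-\Gamma'(z_i+1)/\Gamma(z_i+1)$. This is bounded in terms of $D$, since $\Gamma'/\Gamma(z+1)=\log(z+1)+O(1)$ for $\operatorname{Re}z\ge0$. The initial factor therefore contributes $O(\Omega)$, and $|\ell|\le C(D,\rho)\Lambda$.

Apply Lemma 2, multiply by $W_\sigma(x^*)$, and integrate over admissible $\sigma$. By (a), the analytic expression equals the true density at every lattice point of $\Omega Q$. We obtain a nonnegative combination of the vectors $x\mapsto w_m(x/\Omega)$ that represents the admissible part of $p(t)$ with relative error $\varepsilon$. By (c), and by (8) applied to all reactions, the remaining mass is at most $\delta+e^{-\Lambda}$. □

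### Lower bounds for linear subspaces

*Proof of Theorem 4(i).* Put

$$\sigma=\min\Big\{1,\frac{\log(1/(2\varepsilon))}{2d\mu}\Big\},\qquad h=\pi/\sqrt\sigma.$$

For $\xi\in[-\pi,\pi]^d$, let $z_j=1-\sigma+i\xi_j/h$. Then $|z_j|^2\le(1-\sigma)^2+\sigma\le1$. The map $\mathcal Gv=\sum_kv_kz^k$ is consequently a contraction from $\ell^1$ to $L^2([-\pi,\pi]^d)$ with normalized measure.

Consider the mean vectors $\lambda=\mu\mathbf 1+ha$, for $a\in\{0,\dots,\lfloor\mu/h\rfloor\}^d$. There are $R\ge(\mu/h)^d$ of them. The corresponding Poisson laws are mapped to $e^{-\sigma\|\lambda\|_1}e^{i\xi\cdot\lambda/h}$. These functions are orthogonal and have norm at least $e^{-2d\mu\sigma}\ge2\varepsilon$.

If $V$ is the approximating subspace, then $R$ orthonormal functions each lie within $1/2$ of the complex span of $\mathcal GV$. The orthogonal projection onto that span has trace at least $3R/4$, so $\dim V\ge3R/4$. Finally, $(\mu/h)^2\ge c_d\Lambda L$, because $\Lambda\ge L$ and $\log(1/(2\varepsilon))\ge L/2$. □

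*Proof of Theorem 4(ii).* We may assume $\mu\ge1$. Let $\theta_1,\dots,\theta_n$ be the training parameters. The points $u\in[0,\log2]$ at distance at least $1/(8n)$ from all $\log\theta_j$ form a set of measure greater than $0.4$. Averaging over this set gives a parameter $\theta=e^u$ such that the ratios $\zeta_j=\theta_j/\theta$ satisfy

$$\sum_j|\log\zeta_j|^{-1}\le5n\log(8n).$$

Put $m_j=\lceil\log(4n)/|\log\zeta_j|\rceil$ and

$$P(z)=\prod_{j=1}^n\frac{z^{m_j}-\zeta_j^{m_j}}{1-\zeta_j^{m_j}}=\sum_kP_kz^k.$$

Then $P(1)=1$, $P(\zeta_j)=0$, and $\deg P\le6n\log^2(8n)$. Moreover, $\sum_k|P_k|\le((4n+1)/(4n-1))^n<2$.

For $k\le\mu$, the Poisson probability $p_k$ at $\theta$ is at least $e^{-2\mu}$. The assumed approximation therefore satisfies $|\hat p_k/p_k-1|\le1/4$ for these $k$. It also has the form $\hat p_k/p_k=\sum_jc_j\zeta_j^k$. If $\deg P\le\mu$, we would obtain

$$1=\sum_kP_k(1-\hat p_k/p_k)\le1/2.$$

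Hence $6n\log^2(8n)>\mu=\Lambda/16$. □

### Construction of the reduced dynamics

In this subsection, $P_i=I+A_i/\Lambda$ is a stochastic matrix, $y=\Lambda t\theta\in[\Lambda,4\Lambda]^d$, and $K=\lceil32d\Lambda\rceil$. A Poisson variable of mean $\|y\|_1$ exceeds $K$ with probability at most $(e/8)^K\le e^{-32\Lambda}$.

*Proof of Theorem 6(i).* Expanding the matrix exponential gives

$$p(t;\theta)=e^{-\|y\|_1}\sum_{k\in\mathbb N^d}\frac{y^k}{k!}v_k.$$

Here $v_k$ is obtained by applying $k_i$ copies of each $P_i$ to $p_0$ and averaging over all orders. It is a probability vector. The terms with $\max_i k_i>K$ have total mass at most $e^{-32\Lambda}\le\varepsilon/8$, and we discard them.

Apply Lemma 1 in each coordinate, with $\omega=\log4$ and $L_0=L+\log(80d)$. With relative error at most $\varepsilon/8$, the remaining sum equals a positive scalar function of $y$ times

$$\sum_se^{-s\cdot y}\psi_s,\qquad\psi_s=\sum_{k\in\{0,\dots,K\}^d}v_k\prod_i\frac{\gamma_{s_i}(k_i)}{k_i!}.$$

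Including that scalar, the approximation has mass between $(1-\varepsilon/8)^2$ and $1+\varepsilon/8$. After normalization it is therefore an $(\varepsilon,e^{-\Lambda})$-approximation.

Take $B_i=-\Lambda\operatorname{diag}(s_i)$, let $q_0$ be proportional to $(\|\psi_s\|_1)_s$, and let $\Phi$ have columns $\psi_s/\|\psi_s\|_1$. The masses $\|\psi_s\|_1$ do not depend on the network. □

*Proof of Theorem 6(ii).* A sample from $p(t;\theta)$ is obtained by taking a Poisson number of steps, with mean $\|y\|_1$, and using $P_i$ at each step with probability $\theta_i/\|\theta\|_1$. These choices can be read from $d-1$ independent strings of independent bits, where string $i$ has bias

$$\pi_i=\theta_i/(\theta_i+\dots+\theta_d).$$

At step $l$, use the first $i$ whose $l$th bit is 1, or use $d$ if there is none. Note that $\pi_i(1-\pi_i)\ge1/(6d)$.

We first compress each string. Let $h=\max\{1,\lfloor\sqrt{\Lambda/(dL)}\rfloor\}$. If $Y$ is binomial with parameters $K,\pi_i$, then for $1\le|l|\le h/2$ its characteristic function at $2\pi l/h$ has modulus at most

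$$\exp\big(-8K\pi_i(1-\pi_i)l^2/h^2\big)\le e^{-42dLl^2}.$$

By Fourier inversion, each residue of $Y$ modulo $h$ has probability within a factor $1\pm3\varepsilon^{42d}$ of $1/h$. Now condition a string of $2K$ bits on its sum $k_i$ being divisible by $h$. Applying the estimate to the last $K$ bits shows that the law of the first $K$ changes by at most $9\varepsilon^{42d}$ in $\ell^1$. Given $k_i$, the string is a uniformly random arrangement, so it can be regenerated without knowing $\theta$.

The reduced chain draws $k_1,\dots,k_{d-1}$ in successive stages. In stage $i$ it keeps the earlier values and runs a counter $k\in\{0,\dots,2K\}$ from zero. The counter increases at rate $\kappa^2(2K-k)\theta_i$ and decreases at rate $\kappa^2k(\theta_{i+1}+\dots+\theta_d)$. Its stationary law is binomial with parameters $2K,\pi_i$.[14] While $h$ divides $k$, the stage ends at rate $\kappa\|\theta\|_1$ and records $k_i=k$.

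Watched only on multiples of $h$, the counter is an irreducible chain whose stationary law is the conditioned binomial. It mixes in time of order $\kappa^{-2}$ and is stopped after an independent exponential time of order $\kappa^{-1}$. As $\kappa\to\infty$, the stage duration thus tends to zero, and the law of $k_i$ tends to the conditioned binomial. Both limits are uniform on the compact parameter box.

After these stages, a final counter $n\in\{0,\dots,K\}$ increases from zero at rate $\Lambda\|\theta\|_1$ until it reaches $K$. The column of $\Phi$ for $(k_1,\dots,k_{d-1},n)$ is the law obtained by regenerating the strings and applying the first $n$ steps to $p_0$. The columns for earlier stages are $p_0$.

All rates are nonnegative linear forms in $\theta$, so this is a Markov model (7). Its limiting error is at most $9d\varepsilon^{42d}+2e^{-32\Lambda}<\varepsilon/2$. A finite $\kappa$, independent of the network, therefore gives error at most $\varepsilon$. The number of states is at most

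$$d(2K+1)(2K/h+1)^{d-1}\le C_d\Lambda(\Lambda L)^{(d-1)/2}.\qquad\square$$

### A lower bound for Markov models

Aldous and Shepp proved that the absorption time of a chain with $n$ transient states has variance at least its squared mean divided by $n$.[15] We need a statement that tolerates a fixed failure probability and counts only the states in which the chain spends most of its time.

**Lemma 8.** *Let $Z$ be a finite, time-homogeneous, continuous-time Markov chain. Let $\mathcal C$ be a set of states, $\tau:\mathcal C\to\mathbb R$ a function, and $\sigma>0$. Suppose that*

$$\mathbb P\big(Z_t\in\mathcal C,\ |\tau(Z_t)-t|\le\sigma\big)\ge1-5\cdot10^{-4}\quad\text{for all }t\in[0,1].$$

*Then $|\mathcal C|\ge10^{-6}\sigma^{-2}$, regardless of the number of other states.*

*Proof.* Stop the chain at an independent exponential time $\zeta$ of rate 8, and put $\beta=10^{-3}$. Since $e^{-8}<5\cdot10^{-4}$, the event $E=\{Z_\zeta\in\mathcal C,\ |\tau(Z_\zeta)-\zeta|\le\sigma\}$ has probability at least $1-\beta$.

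Let $z_1$ be the first state of $\mathcal C$ visited. Let $z_{j+1}$ be the first state of $\mathcal C$ visited after the last visit to $z_j$. This gives a possibly empty list $\mathcal L=(z_1,\dots,z_k)$ of distinct states. Let $D_j$ be the time from the arrival that defines $z_j$ to the end of the last visit to $z_j$. These intervals cover all time spent in $\mathcal C$. On $E$, we have $z_k=Z_\zeta$.

A trajectory with list $\mathcal L$ decomposes uniquely into connecting pieces outside $\mathcal C$ and, for each $j$, a loop at $z_j$ that avoids $z_1,\dots,z_{j-1}$. Every concatenation of such pieces has list $\mathcal L$, and its path density is the product of their weights. Given $\mathcal L$, the variables $D_1,\dots,D_k$ and $\zeta-\sum_jD_j$ are therefore independent. The conditional characteristic function of $D_j$ is $\chi_j(\xi)=G_j(\xi)/G_j(0)$, where

$$G_j(\xi)=\int_0^\infty e^{(i\xi-8)t}\,\mathbb P_{z_j}\big(Z_t=z_j,\ z_1,\dots,z_{j-1}\text{ avoided up to }t\big)\,dt.$$

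Let $a$ be the exit rate of $z_j$. Let $g(\xi)$ be the expectation of $e^{(i\xi-8)R}$ on the event that an excursion from $z_j$ returns, after time $R$, while avoiding those states. Summing over the number of excursions gives

$$1/G_j(\xi)=8-i\xi+a-ag(\xi).$$

Since $\operatorname{Re}g(\xi)\le g(0)$, we have $\operatorname{Re}(1/\chi_j)\ge1$, or equivalently $|\chi_j|^2\le\operatorname{Re}\chi_j$.

Let $W=\sum_j\pm D_j$, with independent fair signs. It follows that

$$\mathbb E\cos(\xi W)=\mathbb E\prod_j\operatorname{Re}\chi_j(\xi)\ge\mathbb E\big|\mathbb E[e^{i\xi\zeta}\mid\mathcal L]\big|^2.$$

On $E$, the time $\zeta$ is within $\sigma$ of a function of $\mathcal L$. Hence $\mathbb E|\mathbb E[e^{i\xi\zeta}\mid\mathcal L]|\ge1-2\beta-\xi^2\sigma^2/2$. Using $x^2\ge2x-1$, we obtain $\mathbb E\cos(\xi W)\ge1-4\beta-\xi^2\sigma^2$. Put $v^2=1/(1024|\mathcal C|)$, and average over a centered Gaussian $\xi$ of variance $v^{-2}$:

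$$\mathbb E\,e^{-W^2/(2v^2)}\ge1-4\beta-\sigma^2/v^2. \tag{9}$$

The expected time spent outside $\mathcal C$ is $\mathbb P(Z_\zeta\notin\mathcal C)/8\le\beta/8$. Also $\mathbb P(\zeta\ge1/16)=e^{-1/2}$. Thus $\sum_jD_j\ge1/32$ with probability at least $e^{-1/2}-4\beta>0.6$. On this event, Cauchy–Schwarz gives $\sum_jD_j^2\ge v^2$.

Given the $D_j$, the Paley–Zygmund inequality gives $W^2\ge\frac12\sum_jD_j^2$ with probability at least $1/12$. The left side of (9) is therefore at most $1-0.05(1-e^{-1/4})<0.989$. Consequently $1024|\mathcal C|\sigma^2\ge0.007$. □

*Proof of Theorem 6(iii).* Put $\sigma=200\sqrt{d/\Lambda}$ and

$$U(t,\theta)=\{x:\|x/\Lambda-t\theta\|_\infty\le\sigma\}.$$

By Chebyshev's inequality, $p(t;\theta)$ gives this set mass at least $1-10^{-4}$. Call a reduced state *typical for $(t,\theta)$* if its column of $\Phi$ gives $U(t,\theta)$ mass greater than $1/2$. At time $t$ and parameter $\theta$, the reduced chain is in such a state with probability at least $1-4\cdot10^{-4}$.

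Restrict to $\theta_1=1$, with the other coordinates on a grid of spacing $7\sigma$ in $[1,2]$. There are at least $(7\sigma)^{-(d-1)}$ such parameters. If a state is typical for both $(t,\theta)$ and $(t',\theta')$, the two sets $U$ intersect, so $\|t\theta-t'\theta'\|_\infty\le2\sigma$. The first coordinate gives $|t-t'|\le2\sigma$. The others then give $\|\theta-\theta'\|_\infty\le6\sigma$, and hence $\theta=\theta'$.

Let $\mathcal C_\theta$ contain the states that are typical for $(t,\theta)$ at some $t\in[1,2]$. These sets are disjoint. For each $z\in\mathcal C_\theta$, choose one such $t$ and set $\tau(z)=t-1$. Lemma 8, applied to the reduced chain from time 1 with precision $2\sigma$, gives $|\mathcal C_\theta|\ge10^{-6}(2\sigma)^{-2}$. Summing over the grid yields

$$r\ge10^{-6}(2\sigma)^{-2}(7\sigma)^{-(d-1)}=c_d\Lambda^{(d+1)/2}.\qquad\square$$

## References

(1) Neuert, G.; Munsky, B.; Tan, R. Z.; Teytelman, L.; Khammash, M.; van Oudenaarden, A. *Science* **2013**, *339*, 584–587.

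(2) Munsky, B.; Khammash, M. *J. Chem. Phys.* **2006**, *124*, 044104.

(3) Waldherr, S.; Haasdonk, B. *BMC Syst. Biol.* **2012**, *6*, 81.

(4) Vo, H. D.; Fox, Z.; Baetica, A.; Munsky, B. Bayesian estimation for stochastic gene expression using multifidelity models. *J. Phys. Chem. B* **2019**, *123*, 2217–2234.

(5) Christen, J. A.; Fox, C. *J. Comput. Graph. Stat.* **2005**, *14*, 795–810.

(6) Michel, F.; Siegle, M. Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618, **2024**.

(7) Haasdonk, B. *ESAIM Math. Model. Numer. Anal.* **2013**, *47*, 859–873.

(8) Cohen, A.; DeVore, R. *IMA J. Numer. Anal.* **2016**, *36*, 1–12.

(9) Češka, M.; Dannenberg, F.; Paoletti, N.; Kwiatkowska, M.; Brim, L. *Acta Inform.* **2017**, *54*, 589–623.

(10) Hayashi, M.; Tan, V. Y. F. *IEEE Trans. Inf. Theory* **2018**, *64*, 875–888.

(11) Beylkin, G.; Monzón, L. *Appl. Comput. Harmon. Anal.* **2010**, *28*, 131–149.

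(12) Kruijer, W.; Rousseau, J.; van der Vaart, A. *Electron. J. Stat.* **2010**, *4*, 1225–1257.

(13) Choromanski, K.; et al. Rethinking attention with Performers. *International Conference on Learning Representations*, **2021**.

(14) Leighton, F. T.; Rivest, R. L. *IEEE Trans. Inf. Theory* **1986**, *32*, 733–742.

(15) Aldous, D.; Shepp, L. *Commun. Stat. Stoch. Models* **1987**, *3*, 467–473.

(16) Lawler, G. F. *Duke Math. J.* **1980**, *47*, 655–693.
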